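\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\hop}{\mathsf{H}}

\title{Moving-Boundary Port-Hamiltonian Systems:\\
A Counterexample and a Short Proof of the Corrected Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
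\maketitle

\begin{abstract}
In this paper, we revisit the theorem of Meijer, Das and Weiland that a linear first-order port-Hamiltonian system on a moving interval defines a Dirac structure. As stated, the theorem fails whenever the system contains a spatial derivative, because there are more port variables than boundary values. We give a short, self-contained proof of a corrected version, for the same systems and arbitrary boundary velocities: on its maximal domain, the proposed subspace equals its orthogonal complement once the ports are restricted to their attainable values. The domain needs no change if no characteristic speed lies in the closed interval between the two boundary velocities. We deduce that a Dirac structure with finitely many unrestricted flow--effort ports exists exactly when an explicit integer is even, and that the ports can be real exactly when it is zero.
\end{abstract}

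\section{Introduction}
In a port-Hamiltonian (pH) model, the exchange of power between a distributed system and its surroundings is encoded in a Dirac structure: a subspace $\cD$ of flows, efforts and boundary ports with $\cD=\cD^\perp$ \cite{vdSM}. The inclusion $\cD\subset\cD^\perp$ is the power balance, and the reverse inclusion is a maximality property. For linear systems on a fixed interval, such structures are constructed in \cite{LZM,Villegas}. Systems coupled across a moving interface are studied in \cite{DM,KMMW}.

Meijer, Das and Weiland \cite{MDW} consider first-order systems with constant coefficients on an interval $[a(t),b(t)]$ with $\dot a\dot b\geqslant0$. To the usual boundary ports they add a second pair, which carries the power due to the motion. Their main result, \cite[Theorem~1]{MDW}, asserts that the resulting subspace is a Dirac structure at each time. Its proof checks both inclusions by expanding the internal and the moving-boundary terms separately. We know of no other proof and of no earlier correction. However, \emph{the assertion is false as stated}, already for a transmission line segment in uniform translation. No proof of the literal statement can therefore be given.

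This leaves two questions. Firstly, what is true in the full generality of \cite{MDW}, and how simply can it be proved? Secondly, when can the original conclusion be restored by choosing other ports?

Our answer to the first question is Theorem~\ref{thm:main}. It applies to the operator, pairing and ports of \cite{MDW}, adds no hypothesis, and does not need $\dot a\dot b\geqslant0$. It shows that the subspace equals its orthogonal complement after two changes: the ports range over their attainable values, and the operator acts on its maximal domain. The proof merges all derivative terms into one coefficient matrix and establishes a single quadratic identity. Polarization gives one inclusion. For the other, we subtract an element already known to be orthogonal, which removes the second computation of boundary terms altogether. No result of \cite{MDW} is used. Proposition~\ref{prop:literal} then lists the cases in which the literal statement holds, and Theorem~\ref{thm:ports} answers the second question by a necessary and sufficient condition.

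Several ingredients come from earlier work. The rescaling of the state and the use of complex square roots in the ports are from \cite{MDW}. Testing with compactly supported efforts, and forming ports from sums and differences, are standard \cite{LZM}. Our operator has the symmetric form of Friedrichs \cite{Friedrichs}, and Lemma~\ref{lem:power} is an elementary instance of Green's formula for such operators; see \cite{ES} for the theory on an interval. Reduction of pH operators to transport equations by congruence is used in \cite{PTWW}. The role of the range of the boundary map is familiar from boundary triplets, which are related to Dirac structures in \cite{KZSB}, and from the boundary systems of \cite{SSVW}, whose term ``self-orthogonal'' we adopt. Our criterion for real ports is the counterpart of the classical requirement of equal deficiency indices, see, e.g., \cite{WW}.

Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:main} contains the counterexample and the corrected theorem, which Section~\ref{sec:ports} applies to the choice of ports. Section~\ref{sec:concl} concludes. The proofs are collected in the Appendix, where Sections~\ref{app:power} and~\ref{app:main} form the complete proof of Theorem~\ref{thm:main}.

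\section{Notation and preliminaries}\label{sec:prelim}
We write $L_2=L_2([0,1],\R^n)$, $n\geqslant1$, with inner product $\langle\cdot,\cdot\rangle$. A prime denotes the weak derivative in $s\in[0,1]$. Elements of $H^1=\{e\in L_2\mid e'\in L_2\}$ are identified with their absolutely continuous representatives. The trace $\tr e=(e(0),e(1))$ maps $H^1$ onto $\R^{2n}$. The symbols $\top$ and $\hop$ denote the transpose and the conjugate transpose. The \emph{signature} of a real quadratic form, possibly degenerate, is its number of positive squares minus its number of negative squares. It has the same parity as the rank. Subspaces and linear maps are over $\R$ unless stated otherwise.

\subsection{Bond spaces and Dirac structures}
A \emph{port space} is a space $\cW=(\R^{m_1}\times\C^{m_2})^2$ of pairs $w=(f_\partial,e_\partial)$, with the form
\[
[w,\tilde w]=f_\partial^\hop\tilde e_\partial+\tilde f_\partial^\hop e_\partial .
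\]
The ports are \emph{real} if $m_2=0$. The \emph{bond space} $\cB=L_2\times L_2\times\cW$ carries the pairing of \cite{MDW},
\[
\langle\!\langle(f,e,w),(\tilde f,\tilde e,\tilde w)\rangle\!\rangle
=\langle f,\tilde e\rangle+\langle\tilde f,e\rangle-[w,\tilde w].
\]
Both forms are symmetric and bilinear over $\R$, with values in $\C$. We write $\perp$ for the corresponding orthogonal complements in $\cW$ and in $\cB$.

\begin{definition}
Let $\cS\subset\cB_0\subset\cB$ be subspaces. We call $\cS$ \emph{self-orthogonal in $\cB_0$} if $\cS=\cS^\perp\cap\cB_0$, and a \emph{Dirac structure} if $\cS=\cS^\perp$.
\end{definition}

\section{Moving-boundary port-Hamiltonian systems}\label{sec:main}
\subsection{Dynamics}
Let $J_0=-J_0^\top$, $J_1=J_1^\top$ and $Q=Q^\top\succ0$ be constant real $n\times n$ matrices, and let $a<b$ be continuously differentiable functions of time. These are our only standing assumptions. The system is
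\[
\partial_t\chi=(J_0+J_1\partial_z)Q\chi,\qquad z\in[a(t),b(t)].
\]
Put $\ell=b-a$, $v(s)=(1-s)\dot a+s\dot b$, and
\begin{equation}\label{eq:P}
P(s)=\frac{J_1+v(s)Q^{-1}}{\ell}.
\end{equation}
As in \cite{MDW}, where these variables carry hats, let $x(t,s)=\sqrt\ell\,\chi(t,a+\ell s)$ and $e=Qx$. The chain rule gives
\[
\partial_tx=J_0e+\frac1\ell J_1e'-\frac{\dot\ell}{2\ell}Q^{-1}e+\Big(\frac v\ell Q^{-1}e\Big)' .
\]
The right-hand side is the flow in \cite[Theorem~1]{MDW}. Since $P'=\dot\ell Q^{-1}/\ell$, it equals
\begin{equation}\label{eq:A}
Ae:=(Pe)'+\big(J_0-\tfrac12P'\big)e .
\end{equation}
From now on, the time $t$ is arbitrary but fixed.

The \emph{characteristic speeds} $c_1,\dots,c_n$ are the eigenvalues of $-Q^{1/2}J_1Q^{1/2}$. If $O$ is an orthogonal matrix of corresponding eigenvectors and $T=Q^{1/2}O$, then
\begin{equation}\label{eq:diag}
T^\top P(s)T=\ell^{-1}\diag\big(v(s)-c_1,\dots,v(s)-c_n\big).
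\end{equation}
Hence $P$ is invertible on all of $[0,1]$ exactly when no $c_k$ lies in the closed interval with endpoints $\dot a$ and $\dot b$. In that case we call the motion \emph{non-characteristic}.

\subsection{Conservation of energy}
The maximal domain of $A$ consists of all $e\in L_2$ with $Pe\in H^1$. We call $u=(u_0,u_1)\in\R^{2n}$ a \emph{boundary value} of such an $e$ if
\[
(Pe)(j)=P(j)u_j,\qquad j=0,1.
\]
For example, $\tr e$ is a boundary value of $e\in H^1$. Define
\[
q(u)=u_1^\top P(1)u_1-u_0^\top P(0)u_0 .
\]

\begin{lemma}\label{lem:power}
Every $e\in L_2$ with $Pe\in H^1$ has a boundary value, and each of its boundary values $u$ satisfies $2\langle Ae,e\rangle=q(u)$.
\end{lemma}
\begin{proof}
The proof is in Appendix~\ref{app:power}.
\end{proof}

For non-characteristic motion, the maximal domain is $H^1$ and the lemma is just the product rule $2e^\top Ae=(e^\top Pe)'$.

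\subsection{Boundary ports}
A linear map $W\colon\R^{2n}\to\cW$ defines the subspace
\begin{equation}\label{eq:D}
\cD=\{(Ae,e,W\tr e)\mid e\in H^1\}\subset\cB .
\end{equation}
We call $W$ a \emph{port map} if it reproduces the boundary power, that is,
\begin{equation}\label{eq:port}
[Wu,Wu]=q(u)\qquad\text{for all }u\in\R^{2n}.
\end{equation}

In \cite{MDW}, the port space is $(\R^r\times\mathbb K^n)^2$, where $r=\rank J_1$ and $\mathbb K=\C$; one may take $\mathbb K=\R$ if $\dot a,\dot b\geqslant0$. The ports $Wu=(f_\partial,e_\partial)$ are
\begin{equation}\label{eq:MDW}
f_\partial=\frac1{\sqrt\ell}\begin{bmatrix}S_1M(u_0-u_1)\\[3pt]
\overline{\sqrt{\dot b}\,u_1-\sqrt{\dot a}\,u_0}\end{bmatrix},\qquad
e_\partial=\frac1{\sqrt\ell}\begin{bmatrix}M(u_0+u_1)\\[3pt]
\frac12Q^{-1}\big(\sqrt{\dot b}\,u_1+\sqrt{\dot a}\,u_0\big)\end{bmatrix}.
\end{equation}
The assertion of \cite[Theorem~1]{MDW} is that, if $\dot a\dot b\geqslant0$, there are a symmetric $S_1\in\R^{r\times r}$ and a full-rank $M\in\R^{r\times n}$ for which \eqref{eq:D} with the ports \eqref{eq:MDW} is a Dirac structure at all times.

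The spectral theorem provides matrices of this kind with $M^\top S_1M=-\frac12J_1$. For that choice,
\[
2\ell f_\partial^\hop e_\partial=(u_1-u_0)^\top J_1(u_1+u_0)
+\big(\sqrt{\dot b}\,u_1-\sqrt{\dot a}\,u_0\big)^\top Q^{-1}\big(\sqrt{\dot b}\,u_1+\sqrt{\dot a}\,u_0\big)=\ell\,q(u),
\]
because both terms are differences of squares. So \eqref{eq:MDW} is then a port map, whatever the signs of $\dot a$ and $\dot b$. This is the only property of \eqref{eq:MDW} that the corrected theorem needs.

\subsection{Illustrative example: Ideal transmission line}\label{sec:example}
For the lossless transmission line (TL) with unit inductance and capacitance, the effort $e=(V,I)$ consists of voltage and current, and
\[
J_0=0,\qquad J_1=-\begin{bmatrix}0&1\\1&0\end{bmatrix},\qquad Q=I_2 .
\]
The characteristic speeds are $\pm1$. Take $a(t)=t/4$ and $b(t)=1+t/4$. This motion is non-characteristic and satisfies \cite[Assumption~1]{MDW}. For any $S_1$ and $M$, \eqref{eq:MDW} gives
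\[
e_\partial=\big(M(u_0+u_1),\ \tfrac14(u_0+u_1)\big).
\]
Choose $0\neq\xi\in\R^2$, and let $w\in\cW$ have flow $(\xi,-4M^\top\xi)$ and effort $0$. Then $[w,Wu]=0$ for all $u$, so $(0,0,w)\in\cD^\perp$. But $(0,0,w)\notin\cD$, since $e=0$ forces the ports in \eqref{eq:D} to vanish. Thus \cite[Theorem~1]{MDW} fails, for either choice of $\mathbb K$.

The gap is in \cite[Appendix~C.2]{MDW}. There the two pairs of ports are separated by requiring an orthogonality relation to hold for all admissible $a$ and $b$, including $\dot a=\dot b=0$. These functions are part of the definition of $\cD$, so they cannot be varied while an element of $\cD^\perp$ is held fixed. The power balance and the inclusion $\cD\subset\cD^\perp$ in \cite{MDW} are not affected.

\subsection{Port-Hamiltonian formulation}
For a port map $W$, let $\cR=W\R^{2n}$ be the space of attainable port values, and put
\[
\cB_0=L_2\times L_2\times\cR,\qquad \cN=\{0\}\times\{0\}\times\cR^\perp .
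\]
Passing to the maximal domain of $A$ extends $\cD$ to
\begin{equation}\label{eq:Dstar}
\cD_*=\{(Ae,e,Wu)\mid e\in L_2,\ Pe\in H^1,\ u\text{ is a boundary value of }e\}\subset\cB_0 .
\end{equation}

\begin{theorem}\label{thm:main}
Let $\dot a,\dot b\in\R$ be arbitrary, and let $W$ be any port map, for instance \eqref{eq:MDW} with $M^\top S_1M=-\frac12J_1$. Then
\begin{equation}\label{eq:main}
\cD^\perp=\cD_*^\perp=\cD_*+\cN .
\end{equation}
Moreover:
\begin{enumerate}[label=(\roman*)]
\item $\cD_*$ is self-orthogonal in $\cB_0$, and it is the only such subspace that contains $\cD$;
\item $\cD_*$ is a Dirac structure in $\cB$ if and only if $\cR^\perp\subset\cR$;
\item $\cD_*=\cD$ if and only if the motion is non-characteristic.
\end{enumerate}
\end{theorem}
\begin{proof}
The proof is in Appendix~\ref{app:main}.
\end{proof}

Item (i) is the corrected form of \cite[Theorem~1]{MDW}. For non-characteristic motion, (iii) shows that the subspace of \cite{MDW} stays as it is and only the ambient space changes. For every other motion, the uniqueness in (i) shows that the larger domain is unavoidable in $\cB_0$. The system itself reads $(\partial_tx,Qx,w)\in\cD_*$. Along solutions that are differentiable in $L_2$, its energy $\frac12\langle x,Qx\rangle$ has derivative $f_\partial^\hop e_\partial$ by Lemma~\ref{lem:power}.

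We can also say exactly how much of the uncorrected statement survives.

\begin{proposition}\label{prop:literal}
Let $\dot a\dot b\geqslant0$, and let $W$ be given by \eqref{eq:MDW} with any $S_1\in\R^{r\times r}$ and $M\in\R^{r\times n}$. Then $\cD$ is a Dirac structure in $\cB$ if and only if $J_1=0$ and $\dot a\dot b>0$.
\end{proposition}
\begin{proof}
The proof is in Appendix~\ref{app:literal}.
\end{proof}

\section{Application to the choice of ports}\label{sec:ports}
\subsection{Existence of flow--effort ports}
The form on $\cR$ may be degenerate, and $\cR$ need not split into flows and efforts. We therefore ask when some port map gives a Dirac structure in the whole bond space. The answer depends only on the signature of $q$, which by \eqref{eq:diag} is
\[
\sigma=\sum_{k=1}^n\big(\sgn(\dot b-c_k)-\sgn(\dot a-c_k)\big),\qquad \sgn0=0 .
\]

\begin{theorem}\label{thm:ports}
Let $\dot a,\dot b\in\R$ be arbitrary.
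\begin{enumerate}[label=(\roman*)]
\item If $\sigma$ is even, there are a port space and a port map for which $\cD_*$ is a Dirac structure in $\cB$. If $\sigma=0$, the ports can be chosen real.
\item Conversely, suppose that for some port space and port map, $\cD$ is contained in a Dirac structure in $\cB$. Then $\sigma$ is even, and $\sigma=0$ if the ports are real.
\end{enumerate}
\end{theorem}
\begin{proof}
The proof is in Appendix~\ref{app:ports}.
\end{proof}

The ports constructed in (i) have the form
\begin{equation}\label{eq:new}
f_\partial=\overline{\beta-\alpha},\qquad e_\partial=\tfrac12(\beta+\alpha).
\end{equation}
If neither $\dot a$ nor $\dot b$ is a characteristic speed, then $\sigma$ is even and one can take
\[
\alpha_k=\sqrt{(\dot a-c_k)/\ell}\;(T^{-1}u_0)_k,\qquad
\beta_k=\sqrt{(\dot b-c_k)/\ell}\;(T^{-1}u_1)_k,\qquad k=1,\dots,n .
\]
This is the square-root construction of \cite{MDW}, with each velocity measured relative to a characteristic speed. It replaces both pairs in \eqref{eq:MDW}.

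For non-characteristic motion, $\sigma=0$ and $\cD_*=\cD$. The conclusion intended in \cite{MDW} then holds on the domain $H^1$, with suitable real ports.

\subsection{Illustrative example continued: Ideal TL}
Let $|\dot a|,|\dot b|<1$, with any signs, and define
\begin{align*}
\tilde V&=\tfrac12\big(\sqrt{1-v}\,(V+I)+\sqrt{1+v}\,(V-I)\big),\\
\tilde I&=\tfrac12\big(\sqrt{1-v}\,(V+I)-\sqrt{1+v}\,(V-I)\big).
\end{align*}
Then $\tilde V\tilde I=VI-\frac v2(V^2+I^2)=-\frac\ell2e^\top Pe$. Hence
\[
f_\partial=\ell^{-1/2}\big(\tilde I(0),-\tilde I(1)\big),\qquad
e_\partial=\ell^{-1/2}\big(\tilde V(0),\tilde V(1)\big)
\]
defines a port map, which is a bijection of $\R^4$. By Theorem~\ref{thm:main}(ii) and (iii), $\cD$ is a Dirac structure for these ports. At an endpoint at rest, $\tilde V$ and $\tilde I$ reduce to $V$ and $I$.

Faster motions behave differently. For $(\dot a,\dot b)=(0,2)$ we have $\sigma=2$, so complex ports are both necessary and sufficient. For $(\dot a,\dot b)=(0,1)$ we have $\sigma=1$, so no choice of port map and no enlargement of $\cD$ gives a Dirac structure in $\cB$. Both motions are allowed in \cite{MDW}. A correction that covers all the motions allowed there must therefore relax the form of the bond space, as Theorem~\ref{thm:main}(i) does.

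\section{Conclusions}\label{sec:concl}
The subspace proposed in \cite{MDW} is not a Dirac structure in its stated bond space when $J_1\neq0$. On the maximal domain, and with the ports restricted to their attainable values, it is self-orthogonal for every boundary motion. The proof needs one scalar integration and the definition of the weak derivative. Finitely many unrestricted flow--effort ports can be used exactly when $\sigma$ is even. All these statements concern a fixed time, and we have not addressed well-posedness of the evolution.

\begin{thebibliography}{99}
\bibitem{DM} M.~Diagne and B.~Maschke. Port Hamiltonian formulation of a system of two conservation laws with a moving interface. \emph{Eur. J. Control}, 19:495--504, 2013.
\bibitem{ES} M.~Erceg and S.~K. Soni. Friedrichs systems on an interval. arXiv:2401.11941, 2024.
\bibitem{Friedrichs} K.~O. Friedrichs. Symmetric positive linear differential equations. \emph{Comm. Pure Appl. Math.}, 11:333--418, 1958.
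\bibitem{KMMW} A.~Kilian, B.~Maschke, A.~Mironchenko, and F.~Wirth. A case study of port-Hamiltonian systems with a moving interface. \emph{IEEE Control Syst. Lett.}, 7:1572--1577, 2023.
\bibitem{KZSB} M.~Kurula, H.~Zwart, A.~J. van der Schaft, and J.~Behrndt. Dirac structures and their composition on Hilbert spaces. \emph{J. Math. Anal. Appl.}, 372:402--422, 2010.
\bibitem{LZM} Y.~Le~Gorrec, H.~Zwart, and B.~Maschke. Dirac structures and boundary control systems associated with skew-symmetric differential operators. \emph{SIAM J. Control Optim.}, 44:1864--1892, 2005.
\bibitem{MDW} T.~J. Meijer, A.~Das, and S.~Weiland. Moving-boundary port-Hamiltonian systems: Mathematical formalization, analysis, and simulation. arXiv:2501.14930, 2025.
\bibitem{PTWW} R.~Picard, S.~Trostorff, B.~Watson, and M.~Waurick. A structural observation on port-Hamiltonian systems. \emph{SIAM J. Control Optim.}, 61:511--535, 2023.
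\bibitem{vdSM} A.~J. van der Schaft and B.~Maschke. Hamiltonian formulation of distributed-parameter systems with boundary energy flow. \emph{J. Geom. Phys.}, 42:166--194, 2002.
\bibitem{SSVW} C.~Schubert, C.~Seifert, J.~Voigt, and M.~Waurick. Boundary systems and (skew-)self-adjoint operators on infinite metric graphs. arXiv:1308.2635, 2013.
\bibitem{Villegas} J.~A. Villegas. \emph{A Port-Hamiltonian Approach to Distributed Parameter Systems}. PhD thesis, University of Twente, 2007.
\bibitem{WW} M.~Waurick and S.-A. Wegner. Some remarks on the notions of boundary systems and boundary triple(t)s. arXiv:1710.10823, 2017.
\end{thebibliography}

\section*{Appendix}
\appendix

\section{Proof of Lemma~\ref{lem:power}}\label{app:power}
Since $J_0$ is skew-symmetric, the identity to be proved is
\[
\int_0^1\big(2e^\top(Pe)'-e^\top P'e\big)\,\mathrm ds=q(u).
\]
Replacing $P$, $e$, $u_j$ by $T^\top PT$, $T^{-1}e$, $T^{-1}u_j$ preserves both sides and the definition of a boundary value. By \eqref{eq:diag}, we may thus treat each component separately, so let $n=1$. If $P\equiv0$, every $u$ is a boundary value and both sides vanish.

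Otherwise, the affine function $P$ has at most one zero $s_0\in[0,1]$. Away from it, $g=(Pe)^2/P$ is locally absolutely continuous, and
\[
g'=2e(Pe)'-P'e^2
\]
is integrable over $[0,1]$. If $s_0$ exists, then $g$ therefore has finite one-sided limits there, and so does $Pe\in H^1$. These limits are zero, because $g/P=e^2$ and $(Pe)/P=e$ are integrable, while $1/P$ is not integrable on either side of $s_0$. With $g(s_0)=0$, we obtain $\int_0^1g'\,\mathrm ds=g(1)-g(0)$.

Finally, $(Pe)(j)=P(j)u_j$ has one solution $u_j$ if $P(j)\neq0$, and holds for all $u_j$ if $j=s_0$. In both cases $g(j)=P(j)u_j^2$, so $g(1)-g(0)=q(u)$. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
\subsection{$\cD_*+\cN\subset\cD_*^\perp\subset\cD^\perp$}
For $d=(Ae,e,Wu)\in\cD_*$, Lemma~\ref{lem:power} and \eqref{eq:port} give
\[
\langle\!\langle d,d\rangle\!\rangle=2\langle Ae,e\rangle-q(u)=0 .
\]
By polarization, $\cD_*\subset\cD_*^\perp$. The inclusions $\cN\subset\cD_*^\perp\subset\cD^\perp$ follow from $\cD\subset\cD_*\subset\cB_0$.

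\subsection{$\cD^\perp\subset\cD_*+\cN$}
Let $(\phi,\eta,w)\in\cD^\perp$. For smooth $e$ with compact support in $(0,1)$, we have $(Ae,e,0)\in\cD$ and $Ae=Pe'+(J_0+\frac12P')e$. Hence
\[
0=\langle\phi,e\rangle+\langle Ae,\eta\rangle
=\langle P\eta,e'\rangle+\big\langle\phi-(J_0-\tfrac12P')\eta,\,e\big\rangle .
\]
By the definition of the weak derivative, $P\eta\in H^1$ and $\phi=A\eta$. Let $u$ be a boundary value of $\eta$, which exists by Lemma~\ref{lem:power}. Then $(\phi,\eta,Wu)\in\cD_*\subset\cD^\perp$, and subtraction gives $(0,0,w-Wu)\in\cD^\perp$. As $\tr$ is onto, this means $w-Wu\in\cR^\perp$. This proves \eqref{eq:main}.

\subsection{Items (i)--(iii)}
(i) Suppose $Wu\in\cR^\perp$. Polarizing \eqref{eq:port} shows that $P(0)u_0=P(1)u_1=0$, so $u$ is a boundary value of $e=0$. Thus $\cN\cap\cB_0\subset\cD_*$. Intersecting \eqref{eq:main} with $\cB_0$ now gives
\[
\cD^\perp\cap\cB_0=\cD_*^\perp\cap\cB_0=\cD_* .
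\]
If $\cS\supset\cD$ is self-orthogonal in $\cB_0$, taking complements in $\cB_0$ gives $\cS\subset\cD_*$, and taking them again gives $\cD_*\subset\cS$.

(ii) By \eqref{eq:main}, $\cD_*=\cD_*^\perp$ if and only if $\cN\subset\cD_*$. Since $\cN\cap\cB_0\subset\cD_*\subset\cB_0$, this is equivalent to $\cN\subset\cB_0$, that is, to $\cR^\perp\subset\cR$.

(iii) If $P$ is invertible on $[0,1]$, then $Pe\in H^1$ implies $e\in H^1$, and $\tr e$ is the only boundary value. So $\cD_*=\cD$. If instead $P(s_0)\xi=0$ with $\xi\neq0$, then $e=|s-s_0|^{1/2}\xi$ is not in $H^1$, whereas $Pe=(s-s_0)|s-s_0|^{1/2}P'\xi$ is. By Lemma~\ref{lem:power}, $e$ is the effort of an element of $\cD_*\setminus\cD$. \qed

\section{Proof of Proposition~\ref{prop:literal}}\label{app:literal}
Let $\kappa=1$ if $\dot a,\dot b\geqslant0$, and $\kappa=\mathrm i$ otherwise. Since $\dot a\dot b\geqslant0$, the range $\cR$ of \eqref{eq:MDW} lies in $\cW_\kappa=(\R^r\times\kappa\R^n)^2$. This space has dimension $2(r+n)$, and $[\cdot,\cdot]$ is real on it.

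We always have $\dim\cR\leqslant2n$. If $r=0$ and $\dot a\dot b=0$, then $Wu$ depends on at most one of $u_0,u_1$, so $\dim\cR\leqslant n$. Hence $\dim\cR<\dim\cW_\kappa$ whenever $r>0$ or $\dot a\dot b=0$. Some nonzero $w\in\cW_\kappa$ is then orthogonal to $\cR$, and $(0,0,w)\in\cD^\perp\setminus\cD$.

If $r=0$ and $\dot a\dot b>0$, then $W$ is an injective port map. So $\cR=\kappa\R^{2n}$ and $\cR^\perp=\{0\}$. All $c_k$ vanish, so the motion is non-characteristic. By Theorem~\ref{thm:main}(ii) and (iii), $\cD$ is a Dirac structure. \qed

\section{Proof of Theorem~\ref{thm:ports}}\label{app:ports}
\subsection{Sufficiency}
If $\sigma$ is even, then $q$ has even rank $2p$. Diagonalizing $q$, we can write $q=\beta^\top\beta-\alpha^\top\alpha$ with $\alpha,\beta\in\C^p$, where the $2p$ entries are linearly independent real linear forms in $u$, each multiplied by $1$ or $\mathrm i$. If $\sigma=0$, no factor $\mathrm i$ is needed. Thus \eqref{eq:new} is a port map into $(\C^p)^2$, or into $(\R^p)^2$ if $\sigma=0$. For any element $w=(\phi_\partial,\eta_\partial)$ of the port space,
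\[
[w,Wu]=\beta^\top\big(\tfrac12\overline{\phi_\partial}+\eta_\partial\big)
+\alpha^\top\big(\tfrac12\overline{\phi_\partial}-\eta_\partial\big).
\]
By linear independence, this vanishes for all $u$ only if $w=0$. So $\cR^\perp=\{0\}$, and Theorem~\ref{thm:main}(ii) applies.

\subsection{Necessity}
We use a standard fact. \emph{Let $\cV$ be a finite-dimensional real space with a real symmetric form. If a subspace $\cU$ contains its orthogonal complement in $\cV$, then $\cU$ and $\cV$ have the same signature.} To see this, factor out the radical of $\cV$, which lies in $\cU$, and write $\cU=\cU_1\oplus\cU^\perp$. Then $\cU_1$ is non-degenerate and $\cV=\cU_1\oplus\cU_1^\perp$. The non-degenerate space $\cU_1^\perp$ has dimension $2\dim\cU^\perp$, and the form vanishes on its subspace $\cU^\perp$. So its signature is zero, which proves the fact.

Now let $\cS=\cS^\perp\supset\cD$, and let $\cU\subset\cW$ be the space of port values of elements of $\cS$. If $w\in\cU^\perp$, then $(0,0,w)\in\cS^\perp=\cS$. Hence $\cU^\perp\subset\cU$. By \eqref{eq:main}, $\cS\subset\cD^\perp=\cD_*^\perp$, which gives $\cD_*\subset\cS\subset\cD_*+\cN$. Therefore $\cS=\cD_*+(\cS\cap\cN)$, and $\cU$ is the sum of $\cR$ and a subspace orthogonal to all of $\cU$. By \eqref{eq:port}, the form on $\cU$ is real and has signature $\sigma$.

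If the ports are real, we apply the fact with $\cV=\cW$, which has signature zero, and obtain $\sigma=0$.

In general, write $\cW$ as the orthogonal product $\R^{2m_1}\times\C^{2m_2}$. After conjugation of the flow coordinates, the form on $\C^{2m_2}$ is complex bilinear and non-degenerate. Let $Y$ be the projection of $\cU$ to $\C^{2m_2}$, and let $Y^\perp$ be its complement there. The form is real on $Y$, since it is real on $\cU$ and on $\R^{2m_1}$. Moreover, $\{0\}\times Y^\perp\subset\cU^\perp\subset\cU$ gives $Y^\perp\subset Y$. So $Y^\perp$ is the radical of the complex span of $Y$, and on that span the form has rank $2m_2-2\dim_\C Y^\perp$. Its rank on $Y$ is the same, because both equal the rank of the Gram matrix of a real basis of $Y$. Hence the form on $\cV=\R^{2m_1}\times Y\supset\cU$ is real and has even rank. By the fact, $\sigma$ is the signature of $\cV$, and so it is even. \qed

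\end{document}
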